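# The Competitive Ratio of Weighted Flow Time on Identical Machines for Every Given Set of Job Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an absolute constant factor, the optimal competitive ratio for weighted flow time on $m\ge2$ identical machines, for *every* set $\mathcal T$ of permitted (size, weight) pairs. Preemption and migration are allowed, sizes and release dates are integers, the scheduler knows $\mathcal T$, and the number of jobs is unrestricted. The ratio is $\Theta(\Psi(\mathcal T))$ for an explicit parameter $\Psi$ that does not depend on $m$. The upper bound is deterministic, and the lower bound holds for randomized algorithms. For example, if sizes are at most $P$ and a job of size $p$ has weight $p^\beta$ for a fixed $\beta$, the ratio is $\Theta(1)$ for $\beta<0$, $\Theta(\log P)$ for $\beta=0$, $\Theta(P^{\min\{\beta,1-\beta\}})$ for $0<\beta<1$, and again $\Theta(1)$ for $\beta\ge1$.

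## 1. INTRODUCTION

The flow time of a job is the time from its release to its completion. Weights let a system state whose waiting matters most, and they usually follow a policy: all jobs count equally, or short jobs count more, or jobs count in proportion to the work they bring. We ask which policies an online scheduler can serve well on parallel machines, without extra resources.

Three cases are classical. Let $P$ and $W$ be the ratios of the extreme sizes and the extreme weights, and let $n$ be the number of jobs. For equal weights, Leonardi and Raz [10] showed that the optimal competitive ratio is $\Theta(\log\min\{P,n/m\})$. For *stretch*, where weight is the reciprocal of size, Muthukrishnan et al. [13] obtained a constant ratio. For arbitrary weights, Chekuri, Khanna and Zhu [8] proved a lower bound of $\Omega(\min\{\sqrt P,\sqrt W,(n/m)^{1/4}\})$.

Chekuri, Khanna and Zhu also improved the bounds for stretch by treating it as one weighting among many. This leaves the question of what makes one weighting easy and another hard. Both tractable cases above favor short jobs, so one might expect this to be necessary. We show that it is not, and we identify the actual obstruction.

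**Results:** A *type* is a pair (size, weight). Fix a nonempty set $\mathcal T$ of types, finite or infinite, with integer sizes. Rounding both entries of a type up to powers of two gives its *class*. A class $A$ has size $p_A$, weight $w_A$ and *density* $d_A=w_A/p_A$. Only classes of types in $\mathcal T$ are considered.

Let $R\ge1$ be a power of two. A class $A$ is *$R$-exposed* if some class $B$ is both $R$ times shorter and $R$ times denser:
$$p_B\le p_A/R\qquad\text{and}\qquad d_B\ge R\,d_A .$$
For a power of two $a$, let $e_R(a)$ be the supremum of the weights of the $R$-exposed classes of size $a$, or $0$ if there are none. Call $R$ *hard* if some class $C$ satisfies
$$\sum_{a\ge R\,p_C}e_R(a)\ \ge\ R\,w_C .$$
The value $R=1$ is always hard. Let $\Psi(\mathcal T)$ be the supremum of the hard values.

Our main result (Theorems 1 and 2) is that, for every $m\ge2$, the optimal competitive ratio of a preemptive, migratory scheduler that knows $\mathcal T$ is
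$$\Theta(\Psi(\mathcal T)).$$
The hidden constants are absolute. Thus randomization changes the ratio by at most a constant factor, and so does the number of machines beyond two. Knowledge of $\mathcal T$ cannot be dispensed with (Proposition 4).

Evaluating $\Psi$ gives the following tight bounds. The constants in the first three rows may depend on $\beta$.

| Permitted types | Optimal ratio |
|---|---|
| $w=p^\beta$ with $\beta<0$ | $\Theta(1)$ |
| $w=1$, $p\le P$ | $\Theta(\log P)$ |
| $w=p^\beta$ with $0<\beta<1$, $p\le P$ | $\Theta(P^{\min\{\beta,1-\beta\}})$ |
| $w=f(p)$ with $f(p)/p$ nondecreasing | $\Theta(1)$ |
| $1\le w/p\le D$ | $\Theta(D)$ |
| $p\le P$, $1\le w\le W$ | $\Theta(\min\{P,\ W\log(2+P/W)\})$ |

The second row is from [10], and the first is within reach of the methods of [8, 13]. To our knowledge the others are new. The fourth row includes $w=p$, for which SRPT has ratio $\Omega(P)$ [8].

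**Related Work:** On one machine, the $O(\log^2P)$-competitive semi-online algorithm of [8] was followed by ratios of $O(\log W)$ [5] and $O(\log\min\{P,W,D\})$ [3], where $D$ is the ratio of the extreme densities. No constant ratio is possible for deterministic [4] or randomized [11] algorithms. With faster machines, constant ratios are known for arbitrary weights [1, 6]. For equal weights and for stretch, migration can be avoided [2, 7, 8].

We use several earlier ideas. Comparing volumes class by class, and charging the difference to running jobs, comes from [8, 10, 13]. Always running a job that is too long to be balanced against the others is the idea behind the online algorithm of Hong and Leung [9] for a common deadline. Our lower bound combines the shrinking phases of [10] with the weighted dilemma and final stream of [8]. The main new ingredients are a single rule that limits idle time at all density scales simultaneously, and a pairing rule that completes nearly finished jobs without disturbing it.

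**Model:** Job $j$ has an integer release date $r_j\ge0$, an integer size $p_j\ge1$ and a weight $w_j>0$, with $(p_j,w_j)\in\mathcal T$. It becomes known at time $r_j$. Jobs may be preempted and migrated at any real time, but a job uses at most one machine at a time. A job is *alive* from its release until its completion time $C_j$. The cost is $\sum_jw_j(C_j-r_j)$, and OPT denotes the offline minimum. An algorithm is $\rho$-competitive if its expected cost on every fixed input is at most $\rho\cdot\mathrm{OPT}$ plus a constant. Our upper bound needs no additive constant. Logarithms are binary, and $x^+=\max\{x,0\}$.

**Organization:** Section 2 gives the algorithm and Section 3 the matching lower bound. Section 4 evaluates $\Psi$ for the families above.

## 2. THE ONLINE ALGORITHM

Assume that $\Psi=\Psi(\mathcal T)$ is finite and put $R=2\Psi\ge2$. In this section *exposed* means $R$-exposed, and $e=e_R$. Since $R$ is not hard,
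$$\sum_{a\ge Rp_C}e(a)<R\,w_C\qquad\text{for every class }C. \tag{1}$$

For $y>0$ define
$$g(y)=\sup\{d_B: Rp_B\le y\},$$
with $g(y)=0$ if there is no such class. The function $g$ is nondecreasing, and $g(y)=g(\lfloor y\rfloor)$ for $y\ge1$. A class $A$ is unexposed exactly when $g(p_A)<Rd_A$. The *key* of $A$ is
$$\kappa_A=\begin{cases}d_A&\text{if $A$ is exposed,}\\ \max\{d_A,\,g(p_A)\}&\text{otherwise.}\end{cases}$$
Keys are powers of two, and
$$d_A\le\kappa_A\le R\,d_A. \tag{2}$$
We *rank* the classes lexicographically by $(\kappa_A,p_A,w_A)$, largest first. We write $A\preceq X$ if $A$ ranks no higher than $X$. The size, weight and key of the class of job $j$ are denoted by $\hat p_j$, $\hat w_j$ and $\kappa_j$.

The algorithm works in steps $[t,t+1)$ for $t=0,1,\dots$. Let $q_j$ be the remaining size of job $j$ at the start of the current step, after the arrivals at time $t$. For a threshold $k$ let
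$$S_k(y)=\sum_{j\text{ alive},\ \kappa_j\ge k}\min\{q_j,y\}.$$
Call $y$ *feasible* if $S_{g(y)}(y)\le my$. The ratio $S_k(y)/y$ is nonincreasing in both $k$ and $y$, and $g$ is constant on each interval $[i,i+1)$. Hence the feasible values $y\ge2$ form a nonempty closed half-line.

The *level* $z=z(t)$ is the least feasible value that is at least $\max\{2,z(t-1)-1\}$, where $z(-1)=0$. A class $A$ is in the *front* if
$$\kappa_A\ge g(z)\qquad\text{and}\qquad Rp_A>z .$$
Its alive jobs are then called front jobs.

PROPOSITION 1. *A class ranked above a front class is in the front. A class that is in the front at some level is in the front at every lower level.*

PROOF. The second claim is immediate. For the first, let $B$ rank above a front class $A$. If $\kappa_B=g(z)$, then $\kappa_B=\kappa_A$, so $p_B\ge p_A$. If $\kappa_B>g(z)$, then $d_B>g(z)$ or $g(p_B)>g(z)$. In all cases $Rp_B>z$. □

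### 2.1 Algorithm Description

In each step the algorithm chooses amounts $x_j\le\min\{1,q_j\}$ with $\sum_jx_j\le m$. McNaughton's wrap-around rule [12] schedules any such amounts within the step. A job is *saturated* if $x_j=\min\{1,q_j\}$, that is, if it receives a full unit or finishes.

For each front job put
$$\ell_j=\min\{1,q_j/z\},\qquad u_j=\min\{1,(q_j-z+1)^+\}.$$
Then $u_j\le\ell_j\le\min\{1,q_j\}$. Since $z$ is feasible, $\sum_j\ell_j\le m$. Let $F=m-\sum_ju_j\ge0$. A front job is *deep* if $q_j\le z/64$. Deep jobs have $u_j=0$, and at most $64m$ front jobs are not deep.

1. Compute the level and the front.
2. While two unpaired deep jobs belong to the same class, make them a *pair*. The one with smaller remaining size is the *leader* and the other is the *donor*, with ties broken arbitrarily. The pair lasts until its leader finishes.
3. Reserve work for front jobs.
   - If $F<1/2$, reserve $u_j$ for each front job with $u_j>0$, and $q_j$ for every other front job.
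   - If $F\ge1/2$, reserve $(u_j+\ell_j)/2$ for each unpaired front job that is not deep. For each front leader $j$ with donor $i$, reserve $\min\{q_j,\ell_i/2\}$.
4. List all alive jobs by the rank of their classes. Within a class, list the leaders first and then the other jobs by increasing remaining size. Go down the list, raising each amount until the job is saturated, and stop when the total reaches $m$.

**Intuition:** Postponing a long job can leave machines idle later. The lost work is never recovered if the system then runs at full load. For exposed jobs we accept this loss, because (1) says that it is affordable. For unexposed jobs we prevent it. They are promoted over much shorter jobs, which costs a factor of at most $R$ by (2), and they receive the amounts $u_j$ when they are too long to be balanced.

These amounts may occupy almost all machines while many heavy, nearly finished jobs wait. Sharing the rest of the capacity proportionally would shrink those jobs without completing them. So a donor gives its share to its leader. The donor keeps its remaining size, the share therefore does not decay, and the leader finishes.

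### 2.2 Analysis

We first check that the reservations fit.

PROPOSITION 2. *Each reservation is at most $\min\{1,q_j\}$, and their total is at most $m$. An unpaired front job that is not deep finishes or receives at least $1/128$. If there is a front job, then the first job on the list finishes or receives at least $1/4$.*

PROOF. If $F\ge1/2$, the reservations total at most $\sum_j(u_j+\ell_j)/2\le m-F/2\le m-1/4$. A front job that is not deep has $\ell_j>1/64$. All claims follow.

Suppose $F<1/2$. Let $h$ front jobs have $u_j>0$, and let $Q$ be the total remaining size of the other front jobs. From $F\ge m-h$ we get $h\ge m$. If $u_j>0$ then $\min\{q_j,z\}=z-1+u_j$. Feasibility of $z$ therefore gives
$$h(z-1)+(m-F)+Q\le mz,\qquad\text{that is,}\qquad Q\le F-(h-m)(z-1).$$
Since $z\ge2$, we have $h=m$ and $Q\le F$, so the reservations fit. The $m$ positive values $u_j$ sum to more than $m-1/2$, so each exceeds $1/2$. Thus every front job finishes or receives more than $1/2$. The first job on the list is a front job by Proposition 1. □

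For a pair, let $\varrho$ be the remaining size of the leader divided by that of the donor.

LEMMA 2.1. *As long as a pair lasts:*

*(i) both of its jobs have remaining size at most $z-1$;*

*(ii) $\varrho\le1$, and $\varrho$ does not increase;*

*(iii) in each step in which the pair is in the front, the leader is saturated or $\varrho$ drops by at least $1/(2z)$.*

*Consequently, every front job receives at least $u_j$.*

PROOF. Consider a step in which (i) holds. The donor then receives work only if the leader is saturated. If the leader receives a full unit and survives, $\varrho$ does not increase, because $(a-1)/(b-x)\le a/b$ for $1<a\le b$ and $x\le1$. If the leader is not saturated, the donor receives nothing. If the pair is also in the front, the leader receives at least $1/(2z)$ times the donor's remaining size. So (ii) and (iii) hold for as long as (i) does.

Let $\theta$ be the donor's remaining size when the pair is formed. If $\theta\le1$, then (i) follows from $z\ge2$. For $\theta>1$ it suffices to show that $z\ge2\theta$ while the pair lasts. Suppose not, and consider the steps before the first violation.

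The level starts at $64\theta$ or more and falls by at most one per step. So for each integer $i$ with $2\theta\le i\le64\theta-1$, one of these steps has $z\in[i,i+1)$. Choose one such step for each $i$. The pair is in the front in the chosen steps, by Proposition 1. The sum of $1/z$ over them is at least
$$\ln\frac{\lfloor64\theta\rfloor+1}{\lceil2\theta\rceil+1}\ge\ln16 .$$
The leader receives a full unit in at most $\theta$ of them, and these contribute at most $1/2$ to the sum. By (iii), $\varrho$ drops by at least $(\ln16-1/2)/2>1$, which is impossible.

Finally, a front job with $u_j>0$ is neither paired nor deep, so its reservation is at least $u_j$. □

Next we show that the number of jobs in a class is controlled by their *volume*, meaning their total remaining size.

LEMMA 2.2. *At the start of each step, a class $A$ of volume $V_A$ has at most $8V_A/p_A+O(m)$ alive jobs.*

PROOF. Write $p=p_A$ and consider only jobs of class $A$. Call an alive job *worn* if $q_j\le p/4$, and *fresh* otherwise. There are at most $4V_A/p$ fresh jobs, and at most as many leaders with fresh donors. Let $M$ count all other alive jobs. These are the unpaired worn jobs and both members of each pair with a worn donor. We show that $M=O(m)$.

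Arrivals, pairings and completions do not increase $M$. It grows only when a non-leader becomes worn, and then by at most two.

Call a step *clearing* if Step 4 gives additional work to a fresh non-leader. In such a step all leaders and all worn jobs are saturated. Hence every job that is worn afterwards has received work in that step. At most $m$ jobs received a full unit. Any other surviving job that received work is either a front job that is not deep, or the last job reached in Step 4. So $M\le66m$ after a clearing step.

Now consider a maximal sequence of consecutive steps that are not clearing. It starts with $M\le66m$. Call a step *low* if $A$ is in the front and $z<64p$. Within the sequence, a fresh non-leader can receive work without finishing only in a low step. Divide the low steps into consecutive blocks of $130p$, the last possibly shorter.

In the first step of a block every fresh job has $\ell_j>1/256$, so there are at most $256m$ fresh jobs. A job released later has size more than $p/2$ and needs more than $p/4$ work to become worn. The steps of the block supply at most $130pm$ work. So at most $256m+520m$ non-leaders become worn before the next block starts. They add at most $1552m$ to $M$.

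Let $M_0$ be the value of $M$ after the pairing in the first step of a full block. At most $64m+1$ of these jobs are unpaired, so at least $(M_0-65m)/2$ are leaders. All these leaders finish by the end of the block. Indeed, a leader receives a full unit at most $p$ times, and by Lemma 2.1 it is unsaturated in at most $128p$ low steps. The next block therefore starts with $M\le M_0/2+1600m$.

By induction, $M\le3200m$ at the start of every block, and $M\le4800m$ always. □

Let $k$ be a power of two that is at most the key of some class. Let $\sigma(k)$ be the least $y$ with $g(y)\ge k$, and define the *tolerance*
$$s(k)=2\sup\bigl(\{\sigma(k)\}\cup\{p_A: A\text{ exposed},\ d_A\ge k\}\bigr).$$
Note that $s(k)\ge2R\ge4$. The next lemma, the only place where (1) is used, shows that tolerances are finite and that one running job can pay for everything ranked below it.

LEMMA 2.3. *For every class $X$,*
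$$\sum_{A\preceq X}w_A\le6R\,w_X\qquad\text{and}\qquad\sum_{k\le\kappa_X}k\,s(k)\le8R\,w_X,$$
*where $k$ ranges over powers of two.*

PROOF. If $\kappa_X=d_X$, let $C=X$ and $L=Rp_X$. Otherwise choose $C$ with $d_C=g(p_X)=\kappa_X$ and $Rp_C\le p_X$, and let $L=p_X$. In both cases, using (2),
$$L\ge\max\{p_X,Rp_C\},\qquad g(L)\ge\kappa_X,\qquad \kappa_XL\le Rw_X .$$
Moreover $w_C=\kappa_Xp_C\le\kappa_XL/R\le w_X$. So (1) gives $\sum_{a>L}e(a)\le Rw_X$.

Every $A\preceq X$ has density at most $\kappa_X$. Sizes and densities of classes are powers of two, so those with $p_A\le L$ have total weight at most $4\kappa_XL$. An unexposed class of size more than $L$ has key at least $\kappa_X$ and size more than $p_X$, so it ranks above $X$. The remaining classes $A\preceq X$ are thus exposed, and their total weight is at most $2\sum_{a>L}e(a)$. This proves the first bound.

For $k\le\kappa_X$ we have $\sigma(k)\le L$. Hence
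$$\sum_{k\le\kappa_X}k\,s(k)\le\sum_{k\le\kappa_X}2kL+\sum_{a>L}\ \sum_{k\le e(a)/a}2ka\le4\kappa_XL+4\sum_{a>L}e(a)\le8Rw_X.\qquad\square$$

Let $V_k$ be the volume of the alive jobs with key at least $k$. A star marks the corresponding quantity in a fixed optimal schedule. The point of the next lemma is that its error term does not depend on how long the unexposed jobs are.

LEMMA 2.4. *At the start of every step, $V_k\le V_k^*+m\,s(k)$.*

PROOF. Call a job *relevant* if its key is at least $k$. All sums below are over relevant jobs, and we write $V,S,s$ for $V_k,S_k,s(k)$. Primes denote values at the end of a step, before the next arrivals. Define
$$y=y(t)=\max\bigl(\{s\}\cup\{v>0:S(v)\ge mv\}\bigr).$$
Then $S(y)\le my$, with equality if $y>s$. Since $g(y)\ge k$, the value $y$ is feasible.

We claim that $z(t)\le y(t)$ for all $t$. This holds for $t=0$. Assuming it in the current step, we derive three facts.

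*(a) Each relevant job receives at least $\min\{1,(q_j-y+1)^+\}$.* Suppose $q_j>y-1$. Then $\hat p_j>s-1\ge s/2$, so the class of $j$ is unexposed. The integer $\hat p_j$ exceeds $z-1$, so $\hat p_j\ge\lfloor z\rfloor$. Hence $\kappa_j\ge g(\hat p_j)\ge g(z)$ and $R\hat p_j>z$. Thus $j$ is a front job and receives at least $u_j$. This suffices because $z\le y$.

*(b) If the relevant jobs receive less than $m$ in total, then $y=s$.* We first show that $S(s)\le ms$. If all relevant jobs are saturated, then $S(1)<m$, which implies this. Otherwise the total work is $m$ and Step 4 does not get past the relevant jobs. So some job with key below $k$ has a reservation and is in the front. Then $g(z)<k$, which gives $z<\sigma(k)\le s$ and $S(z)\le S_{g(z)}(z)\le mz$. Again $S(s)\le ms$.

If $y>s$, it follows that $S(v)/v=\sum_j\min\{q_j/v,1\}$ equals $m$ throughout $[s,y]$. Then there are exactly $m$ relevant jobs, all with $q_j\ge y$. By (a) they receive $m$ in total, a contradiction.

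*(c) If $y>s$, then $S'(v)\ge mv$ for all $v\le y-1$.* By (a), each relevant job satisfies $\min\{q'_j,y-1\}=\min\{q_j,y\}-x_j$. Thus $S'(y-1)\ge my-m$, and $S'(v)/v$ is nonincreasing.

Arrivals only increase $S$. So $y(t+1)\ge y(t)-1$, by (c) if $y(t)>s$ and trivially otherwise. Thus $y(t+1)$ is a feasible value that is at least $\max\{2,z(t)-1\}$. This gives $z(t+1)\le y(t+1)$, and so (a), (b) and (c) hold in every step.

Now define, for $\tau\ge0$,
$$\phi(\tau)=\max\Bigl\{V-m\tau,\ \sum_j(q_j-\tau)^+\Bigr\},$$
and note that the second term equals $V-S(\tau)$. We show that
$$\phi'(\tau)\le\phi(\tau+1)\qquad\text{for all }\tau\ge s. \tag{3}$$
If $y>\tau+1$, then (c) and (b) give $\phi'(\tau)=V'-m\tau=V-m(\tau+1)$. If $y\le\tau+1$, then (a) gives $\sum_j(q'_j-\tau)^+=\sum_j(q_j-\tau-1)^+$, which bounds the second term. For the first term, either $V'=V-m$, or $y=s$ by (b). In the latter case $S'(\tau)\le S(\tau)\le m\tau$, so the first term is at most the second. This proves (3).

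We finish by proving the invariant
$$\phi(\tau+s)\le\phi^*(\tau)\qquad\text{for all }\tau\ge0.$$
For $\tau=0$ it gives $V-ms\le V^*$, which is the lemma. It holds for the empty system. In one step the optimal schedule performs at most $m$ work in total and at most one unit per job, so $(\phi^*)'(\tau)\ge\phi^*(\tau+1)$. Together with (3), this preserves the invariant during a step.

Suppose a relevant job of size $p$ arrives. In terms of the old values, the two terms of the new $\phi(\tau+s)$ are at most
$$V^*+p-m\tau\qquad\text{and}\qquad\phi^*(\tau)+(p-\tau)^+ .$$
Both are at most the new $\phi^*(\tau)$. □

THEOREM 1. *For every $m$ and every type set $\mathcal T$ with finite $\Psi(\mathcal T)$, the deterministic algorithm above, given $\mathcal T$, is $O(\Psi(\mathcal T))$-competitive. The hidden constant is absolute.*

PROOF. The cost is at most the sum, over all steps, of the rounded weights $\hat w_j$ of the jobs alive at the start of the step. Let $Z=\sum_j\hat w_j\hat p_j\le4\,\mathrm{OPT}$. We split the sum into four parts.

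*Saturated jobs, and unpaired front jobs that are not deep.* By Proposition 2, job $j$ is of this kind in $O(\hat p_j)$ steps. The total is $O(Z)$.

*Paired front jobs.* A front pair with leader $j$ has $z<R\hat p_j$. By Lemma 2.1 it spends at most $\hat p_j+1+2R\hat p_j$ steps in the front. Both jobs have rounded weight $\hat w_j$, and a job is a leader only once. The total is $O(RZ)$.

*Unpaired deep jobs.* There is at most one per class. By Lemma 2.3 they weigh at most $6R\hat w_j$ together, where $j$ is the first job on the list. By Proposition 2, job $j$ is charged in at most $4\hat p_j+1$ steps. The total is $O(RZ)$.

*Unsaturated jobs outside the front.* Fix a step that has such a job, and let $Y$ be the highest-ranked class containing one. Then $\sum_jx_j=m$. By Proposition 1, every job with $x_j>0$ has a class ranked at least as high as $Y$. By Lemma 2.2, inequality (2) and Lemma 2.4, the weight in question is at most
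$$\sum_{A\preceq Y}\bigl(8d_AV_A+O(m)\,w_A\bigr)\ \le\ 8\sum_{k\le\kappa_Y}kV_k^*+O(m)\Bigl(\sum_{k\le\kappa_Y}k\,s(k)+\sum_{A\preceq Y}w_A\Bigr).$$
By Lemma 2.3, the last bracket is at most $14R\hat w_j$ for each job with $x_j>0$. The second term is therefore $O(R)\sum_jx_j\hat w_j$, which sums to $O(RZ)$ over all steps. For the first term, (2) gives
$$\sum_kkV_k^*\le2\sum_j\kappa_jq_j^*\le2R\sum_{j:\,q_j^*>0}\hat w_j,$$
where $j$ ranges over the released jobs. In the optimal schedule, job $j$ is alive at the start of at most $2(C_j^*-r_j)$ steps. So this term sums to $O(R)\,\mathrm{OPT}$. □

## 3. THE LOWER BOUND

Let $m\ge2$ and $h=\lfloor m/2\rfloor$, so that $m\le3h$. Let $R\ge8$ be a power of two. For each class $A$ fix a type in $\mathcal T$ that rounds to it, with size $\bar p_A$, weight $\bar w_A$ and density $\bar d_A$. All jobs of class $A$ below have this type. Each barred quantity is within a factor of two of the rounded one.

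A *stream* of class $B$ releases $m$ jobs of class $B$ every $\bar p_B$ time units. Running these jobs on arrival occupies all machines and keeps weight $m\bar w_B$ alive.

PROPOSITION 3. *Suppose that, at some time during a stream of class $B$, a schedule has spent $v$ units of work on other jobs since the stream began. Then its alive stream jobs weigh at least $v\,\bar d_B$.*

PROOF. The stream has released at least as much work as the machines could have done since it began. So its jobs have remaining volume at least $v$. □

Let $A$ be $R$-exposed, with witness $B$. Then $\bar p_A\ge R\bar p_B/2$ and $\bar d_B\ge R\bar d_A/4$. Put
$$\lambda=\bar p_B\bigl\lfloor\bar p_A/(4\bar p_B)\bigr\rfloor\in[\bar p_A/8,\ \bar p_A/4].$$
A *phase* for $A$ lasts $\bar p_A$ time units. At its start we release $h$ *long* jobs of class $A$ and begin a stream of class $B$ of duration $\lambda$.

All jobs of a phase can be finished within it. The long jobs get $h$ machines. The other $m-h\ge m/2$ machines process each batch of the stream in two rounds, and they are done after time $2\lambda$.

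LEMMA 3.1. *Suppose a randomized algorithm is $\rho$-competitive with $\rho<R/320$, and consider a fixed sequence of consecutive phases. At the end of a phase for $A$, the expected number of its long jobs with remaining size at least $\bar p_A/16$ is at least $h/2$.*

PROOF. Let $v$ be the work done on these long jobs during the stream of the phase. Suppose $\mathbb E[v]\ge h\lambda/4$. Consider the input that agrees with ours until this stream ends and then only continues the stream, for a long time $T$. By Proposition 3, the algorithm's expected cost is at least $T\,h\bar p_A\bar d_B/32$.

An offline schedule finishes the earlier phases on time, runs the stream on arrival, and leaves the long jobs to the end. Its cost is $T(h\bar w_A+m\bar w_B)$ plus a term independent of $T$. Since
$$\frac{h\bar w_A+m\bar w_B}{h\bar p_A\bar d_B}\le\frac{\bar d_A}{\bar d_B}+\frac{3\bar p_B}{\bar p_A}\le\frac{10}R,$$
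letting $T\to\infty$ gives $\rho\ge R/320$, a contradiction.

So $\mathbb E[v]<h\lambda/4$. In expectation, at least $h/2$ long jobs then receive at most $\lambda/2$ work during the stream. A job runs at rate at most one, so each of them has at least $\lambda/2\ge\bar p_A/16$ left when the phase ends. □

THEOREM 2. *For every type set $\mathcal T$ and every $m\ge2$, each randomized online algorithm has competitive ratio at least $\Psi(\mathcal T)/384$. If $\Psi(\mathcal T)=\infty$, no algorithm has a finite ratio.*

PROOF. Let $R$ be hard, as witnessed by the class $C$. We show that the ratio is at least $R/384$. We may assume that $R\ge8$ and that the ratio is below $R/320$.

Split the sizes $a\ge Rp_C$ into seven groups according to $\log a$ modulo $7$. From one group we can choose finitely many $R$-exposed classes $A_1,\dots,A_\nu$ with
$$p_{A_i}\ge128\,p_{A_{i+1}},\qquad p_{A_\nu}\ge Rp_C,\qquad\sum_iw_{A_i}\ge Rw_C/8 .$$
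The input consists of the phases for $A_1,\dots,A_\nu$, in this order, followed by a stream of class $C$ of duration $T$.

The phases after the $i$th last at most $p_{A_i}/127\le\bar p_{A_i}/32$ in total. Consider the moment when the final stream begins. By Lemma 3.1, in expectation at least $h/2$ long jobs of phase $i$ then have remaining size at least
$$\bar p_{A_i}/32\ge R\bar p_C/64 .$$
At any later time during the stream, each such job is either alive or finished. If it is alive, it contributes weight $\bar w_{A_i}$. If it is finished, it accounts for stream jobs of weight at least $R\bar w_C/64$, by Proposition 3. Since $\sum_i\bar w_{A_i}\ge R\bar w_C/16$, the expected alive weight is at least
$$\frac h2\sum_i\min\Bigl\{\bar w_{A_i},\frac{R\bar w_C}{64}\Bigr\}\ge\frac{hR\bar w_C}{128}\ge\frac{R}{384}\,m\bar w_C .$$
An offline schedule finishes every phase on time and has weight $m\bar w_C$ alive during the final stream. Let $T\to\infty$. □

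The same construction shows why the algorithm must be told $\mathcal T$.

PROPOSITION 4. *For $m\ge2$, no single algorithm that is not given $\mathcal T$ is $O(\Psi(\mathcal T))$-competitive for all $\mathcal T$.*

PROOF. Let $N\ge16$ be a power of two, and take the types $A=(N^3,N^2)$, $B=(N^2,N^2)$ and $C=(1,1)$. Then $\Psi(\{A,B\})=1$. Also $\Psi(\{A,B,C\})\le N$, because the densities differ by a factor of at most $N$.

Suppose an algorithm has ratio below $N/320$ on $\{A,B\}$. By Lemma 3.1, one phase leaves it with an expected $h/2$ jobs or more, each of weight $N^2$ and remaining size at least $N^2$. A stream of class $C$ then forces ratio $\Omega(N^2)$ on $\{A,B,C\}$. □

## 4. PARTICULAR WEIGHTINGS

We now verify the table in Section 1. By Theorems 1 and 2, it suffices to estimate $\Psi$. Throughout, $m\ge2$ and $P\ge2$, and the scheduler knows the family of types.

THEOREM 3. *If $w=f(p)$ and $f(p)/p$ is nondecreasing, the optimal ratio is $\Theta(1)$. If all types with $1\le w/p\le D$ are permitted, it is $\Theta(D)$. Neither statement needs a bound on the sizes.*

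PROOF. Rounding changes a density by a factor less than two. In the first case a shorter type is never denser, so no class is $4$-exposed and $\Psi\le2$. In the second case no class is $R$-exposed for $R\ge4D$. Conversely, every power of two $R\le D$ is hard, by the classes $A=(R,R)$, $B=(1,R)$ and $C=(1,1)$. □

THEOREM 4. *If all types with $p\le P$ and $1\le w\le W$ are permitted, the optimal ratio is $\Theta(\min\{P,\ W\log(2+P/W)\})$.*

PROOF. We may round $P$ and $W$ up to powers of two, since this does not change the classes. The witness $B=(1,W)$ gives $e_R(a)=W$ for $R\le a\le P$. The best choice of $C$ is $(1,1)$. So $R$ is hard exactly when $R\le P$ and $W(1+\log(P/R))\ge R$. The largest such $R$ is $P$ if $W\ge P$, and $\Theta(W\log(2P/W))$ otherwise. □

THEOREM 5. *Fix $\beta$, and let $w=p^\beta$ with $p\le P$. With constants depending only on $\beta$, the optimal ratio is $\Theta(1)$ if $\beta<0$ or $\beta\ge1$, it is $\Theta(\log P)$ if $\beta=0$, and it is $\Theta(P^{\min\{\beta,1-\beta\}})$ if $0<\beta<1$. The constant bounds also hold for unbounded sizes.*

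PROOF. Theorems 3 and 4 cover $\beta\ge1$ and $\beta=0$. A class of size $a$ has weight $\Theta(a^\beta)$. For $\beta<0$, a geometric series gives $\sum_{a\ge p_C}e_R(a)=O(w_C)$, so $\Psi=O(1)$.

Let $0<\beta<1$. The densities differ by a factor $O(P^{1-\beta})$, so a hard $R$ is $O(P^{1-\beta})$. Also $\sum_ae_R(a)=O(P^\beta)$ and $w_C\ge1$, so a hard $R$ is $O(P^\beta)$. Conversely, let $A$ be the class of $(P,P^\beta)$ and let $B=C=(1,1)$. These classes show that every power of two $R\le\frac12\min\{P^\beta,P^{1-\beta}\}$ is hard. □

The lower bound of [8] uses only three types. Up to a logarithmic factor, three always suffice.

THEOREM 6. *If all sizes in $\mathcal T$ are at most $P$, then some subset of at most three types has optimal ratio $\Omega(\Psi(\mathcal T)/\log P)$.*

PROOF. Let $R=\Psi(\mathcal T)\le2P$, witnessed by $C$. The defining sum has $O(\log P)$ nonzero terms. So some $R$-exposed class $A$ with $p_A\ge Rp_C$ has weight $\Omega(Rw_C/\log P)$. Take one type from each of $A$, its witness $B$, and $C$. □

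## 5. CONCLUSIONS

On identical machines, a weighting is hard exactly when long jobs can be pushed aside by shorter, denser jobs and are together much heavier than some other short job. The constants in our bounds have not been optimized.

Migration is essential to this characterization. Take $w=p$ on two machines, and release three jobs of size $2L$ at time $0$. With migration they can be finished by time $3L$. Without it, volume at least $L$ remains at that time, and a stream of unit jobs forces ratio $L/2$ against the migratory optimum. For stretch, in contrast, a constant ratio is possible without migration [7, 8]. It would be interesting to find the parameter that replaces $\Psi$ for non-migratory algorithms.

Our lower bound uses arbitrarily long streams, so it does not determine the dependence on the number of jobs. It also needs two machines. Theorem 1 holds for $m=1$ but is not tight there, and a characterization for every type set on one machine remains open. The same question is open for machines of different speeds.
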